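# SAMPLES FROM FLEMING–VIOT PROCESSES WITH BOUNDED RATES: AN URN SCHEME, A STRONG LAW, AND A CRITERION FOR SINGULARITY

Claude

*Autonomous unpublished manuscript*

Let $P$ be the state at a positive time of a Fleming–Viot process. Its mutation, selection and recombination are described by a finite measure $\alpha(\mu)$, assumed bounded and Lipschitz in total variation as a function of the current state $\mu$. A constant $\alpha$ gives, at equilibrium, the Dirichlet process. We prove three things. (1) Given $m$ observations from $P$, the law of the whole remaining sample is within $O(m^{-1/6}\log m)$, in expected total variation, of a Blackwell–MacQueen urn whose parameter is $\alpha$ evaluated at the current empirical distribution. (2) For polynomial parameters with equivalent finite samples, an explicit series decides whether the laws of two such random measures are absolutely continuous or singular. (3) If $\alpha=\theta\kappa$ with $\kappa$ known, an explicit estimator of $\theta$ is strongly consistent whenever infinitely many distinct values appear. It is efficient under a continuity condition and a growth condition. In the stepwise mutation model the information about $\log\theta$ grows like $2\log^*n$.

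*Key words and phrases.* Dirichlet process, Fleming–Viot process, Pólya urn, distinct observations, absolute continuity, efficient estimation.

## 0. Summary

Korwar and Hollander (1973) showed that a nonatomic parameter of a Dirichlet process can be recovered from one infinite sample. The number $D(n)$ of distinct values gives its mass, and the distinct values give its shape. Different nonatomic parameters therefore give mutually singular laws. They also pointed to the same estimation problem in the genetic model of Ewens (1972). Their argument rests on the explicit predictive distribution of the Dirichlet process. Once mutation depends on the parent, or selection or recombination acts, no such formula is known in general.

Here we show that the Dirichlet prediction rule survives for every Fleming–Viot process with a bounded Lipschitz parameter. If the parameter is evaluated at the empirical distribution, the rule predicts the entire infinite future with a total variation error that tends to zero (Theorem 2.3). This yields the strong laws of Korwar and Hollander for all these processes (Theorem 3.1) and an estimation theory for the overall rate (Theorem 3.3). For polynomial parameters, which include the usual models with bounded rates, it leads to a necessary and sufficient condition for absolute continuity (Theorem 4.1). Section 5 treats stepwise mutation, where $D(n)/\log n\to0$ and the mutation rate can nevertheless be recovered. Unbounded mutation operators, such as Brownian motion of the types, are not covered.

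## 1. Preliminaries

Let $(\mathscr X,\mathscr A)$ be a standard Borel space. We write $\|\cdot\|$ for the total variation norm, so that $\|\beta\|=\beta(\mathscr X)$ when $\beta\ge0$. For finite measures, $H^2(\beta,\beta')=\int(\sqrt{d\beta}-\sqrt{d\beta'})^2$. A derivative $dR'/dR$ always means the density of the absolutely continuous part.

**DEFINITION 1.1.** A *parameter* is a measurable map $\alpha$ from probability measures to finite measures on $\mathscr X$ such that, for some $a<\infty$,
$$\|\alpha(\mu)\|\le a,\qquad \|\alpha(\mu)-\alpha(\nu)\|\le a\|\mu-\nu\|.$$
It is *polynomial* if $\alpha(\mu)=\int B(y_1,\dots,y_d;\cdot)\,\mu^d(dy)$ for a bounded nonnegative kernel $B$.

Mutation has $d=1$ and recombination has $d=2$. Selection with bounded fitness $\sigma\ge0$ has $B(y_1,y_2;\cdot)=\sigma(y_1,y_2)\delta_{y_1}$. Sums of these are polynomial.

**DEFINITION 1.2** (cf. Ethier and Kurtz (1993)). For bounded measurable $f$ on $\mathscr X^k$ put $F(\mu)=\langle f,\mu^k\rangle$ and
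$$\mathcal LF(\mu)=\sum_{i<j}\{\langle f_{ij},\mu^k\rangle-F(\mu)\}+\frac12\sum_{i}\big\langle f,\ \mu^{i-1}\otimes\{\alpha(\mu)-\|\alpha(\mu)\|\mu\}\otimes\mu^{k-i}\big\rangle,\tag{1.1}$$
where $f_{ij}$ is $f$ with $x_j$ replaced by $x_i$. A progressively measurable process $(P_s)$ of probability measures is a *Fleming–Viot process with parameter $\alpha$* if every $F(P_s)-\int_0^s\mathcal LF(P_v)\,dv$ is a martingale. For $t>0$ we call $P=P_t$ a *Fleming–Viot random measure of age $t$*.

The law of $P_0$ is arbitrary, so stationary laws are included. By a monotone class argument, the martingale identity after time $s$ may be used with a bounded $f$ that depends measurably on $P_s$.

**DEFINITION 1.3.** Given the process, let $X_1,X_2,\dots$ be i.i.d. with law $P$. Write $Q$ for the law of this sequence and $Q_n$ for that of its first $n$ terms. Put $N_n=\sum_{i\le n}\delta_{X_i}$. Let $S_n=\{Y_1,\dots,Y_{D(n)}\}$ be the distinct values, in order of appearance. Set
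$$\alpha_n=\alpha(N_n/n),\qquad \gamma_n=\alpha_n(\,\cdot\cap S_n^c),\qquad u_n=\frac{N_n+\alpha_n}{n+\|\alpha_n\|}.\tag{1.2}$$
The *urn* draws $X_{n+1}$ from $u_n$. Under $Q^{(m)}$, the first $m$ terms have law $Q_m$ and all later terms are drawn by the urn.

**THEOREM 1.1** (Ferguson; Blackwell and MacQueen). *For a sample from a Dirichlet process with parameter $\beta$, the law of $X_{n+1}$ given $X_1,\dots,X_n$ is $(N_n+\beta)/(n+\|\beta\|)$.*

**THEOREM 1.2** (Ethier and Griffiths (1993)). *Let $\alpha\equiv\beta$ and $P_0=\mu$. Then $P_h$ is a mixture of Dirichlet processes with parameters $\beta+\sum_{l\le r}\delta_{z_l}$. The $z_l$ are i.i.d. with law $\mu$. Independently, $r$ is the state at time $h$ of a death chain started at $\infty$ with rates $\lambda_k=k(k-1+\|\beta\|)/2$.*

The case $\beta=0$ is obtained by letting $\|\beta\|\to0$. By Jensen's inequality the mean $y$ of the death chain satisfies $y'\le-y(y-1)/2$. Hence $y(h)\le1+2/h$ from any starting point.

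**THEOREM 1.3** (cf. Kabanov, Liptser and Shiryaev (1977)). *Let $R,R'$ be laws on $\mathscr X^\infty$ with predictive distributions $r_i,r_i'$. Put $\rho_i=(dr_i'/dr_i)(X_{i+1})$ and $H_i^2=H^2(r_i,r_i')$. Then, $R$-a.s., $\prod_{i\ge k}\rho_i$ converges to a positive limit for all large $k$ if $\sum H_i^2<\infty$, and is zero for all $k$ otherwise. Moreover, $R$ is absolutely continuous with respect to $R'$ on $\{\lim dR_n'/dR_n>0\}$ and singular to it elsewhere.*

This form needs no local absolute continuity. The variable $1-\sqrt{\rho_i}$ has conditional mean $H_i^2/2$ and conditional second moment at most $H_i^2$, which gives the first case. The products of the $\sqrt{\rho_i}\,e^{H_i^2/2}$ form a supermartingale, which gives the second.

Finally let $\alpha$ be polynomial. Adding a multiple of $\mu$ to $\alpha(\mu)$ does not change (1.1). After increasing $d$ by one, we can choose $b>0$ and a Markov kernel $\bar B$ with
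$$\bar\alpha(\mu):=\alpha(\mu)+(b-\|\alpha(\mu)\|)\mu=b\int\bar B(y;\cdot)\,\mu^d(dy).\tag{1.3}$$
The *ancestral graph* starts from $n$ lines and runs backward in time. Each pair of lines merges at rate 1. Each line *ends* at rate $b/2$ and is replaced by $d$ parent lines. After time $s$ the remaining lines receive a sample from $P_0$ as their types. Types are then copied down through mergers and drawn from $\bar B$ at endings.

**THEOREM 1.4** (cf. Dawson and Hochberg (1982), Krone and Neuhauser (1997)). *The types of the $n$ starting lines are distributed as a sample from $P_s$. The law of that sample is thus*
$$\sum\nolimits_g\pi_s(g)\,Q^g.\tag{1.4}$$
*Here $g$ runs over the finite sequences of mergers and endings, $Q^g$ does not depend on $s$, and $\pi_s(g)$ is positive and continuous for $s>0$.*

Indeed, the expectation of the martingale identity is the first-event equation of the graph. It can be iterated because the graph does not explode.

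## 2. An urn scheme for the sample

*Throughout this section $\alpha$ is any parameter, and constants $C$ depend only on $a$ and $t$.* We begin with a bound on the probability of a new value. It takes the place of the exact formula in Lemma 2.1 of Korwar and Hollander.

**LEMMA 2.1.** *Let $F_k(\mu)=\int(1-\mu\{x\})^k\mu(dx)$ and $A=a+2/s$. Then $EF_k(P_s)\le A/(A+k)$ for $s>0$ and $k\ge0$.*

**PROOF.** The function $F_k$ corresponds to $f=1\{x_0\notin\{x_1,\dots,x_k\}\}$. Identifying $x_0$ with another variable gives $0$, and identifying two others gives $F_{k-1}$. Integrating a variable $x_i$, $i\ge1$, against $\alpha(\mu)$ gives at most $\|\alpha(\mu)\|F_{k-1}$. Since $F_k\le F_{k-1}\le1$,
$$\mathcal LF_k\le\tfrac12k(k-1+a)(F_{k-1}-F_k)-kF_k+\tfrac12a(1-F_k).\tag{2.1}$$
Substitute $v_k=A/(A+k)$ for $F_k$ on the right. As $A\ge a$, the result is at most
$$-\frac{k(A-a)}{2(A+k)}\le-\frac{k(A-a)^2}{2(A+k)^2}=\frac{dv_k}{ds}.$$
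Also $v_0=F_0=1$ and $v_k(0+)=1$. Induction on $k$ and Gronwall's inequality finish the proof. □

**COROLLARY 2.2.** *Let $s\ge t/2$, $0<\varepsilon<1$ and $0<h\le1$. Then $P_s$ is a.s. discrete, and*
$$E\sum_xP_s\{x\}^\varepsilon\le C_\varepsilon,\qquad E\|N_n/n-P\|\le Cn^{-1/2},\qquad E\|P_{s+h}-P_s\|\le Ch^{1/2}.$$

**PROOF.** We have $p^{\varepsilon-1}=\sum_kc_k(1-p)^k$ with $0\le c_k=O(k^{-\varepsilon})$. So Lemma 2.1 bounds $E\int P_s\{x\}^{\varepsilon-1}P_s(dx)$. This gives discreteness and the first inequality. The second follows because $E(|N_n\{x\}/n-P\{x\}|\mid P)\le(P\{x\}/n)^{1/2}$.

For the third, condition on the process up to time $s$. Fix an atom $x$ of $P_s$ and put $p_v=P_{s+v}\{x\}$. By (1.1) the drift of $p_v$ is at most $a/2$ in absolute value, and the drift of $(p_v-p_0)^2$ is at most $p_v+a(p_v+p_0)$. Hence $E(p_h-p_0)^2\le Ch(p_0+h)$, and
$$E(p_0-p_h)^+\le\min\{p_0,\ C(hp_0+h^2)^{1/2}\}\le C(hp_0)^{1/2}.$$
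Now use $\|P_{s+h}-P_s\|=2\sum_x(P_s\{x\}-P_{s+h}\{x\})^+$. □

**THEOREM 2.3.** *For $m\ge2$,*
$$\|Q-Q^{(m)}\|\le\varepsilon_m:=Cm^{-1/6}\log m.$$

The left side is the expected distance between the true conditional law of $(X_{m+1},X_{m+2},\dots)$ and the law of the urn. For the proof we first freeze the parameter over a short time.

**LEMMA 2.4.** *Let $0<h\le\min(1,t/2)$, $s=t-h$ and $\beta=\alpha(P_s)$. Given $P_s$, let $\tilde X_1,\tilde X_2,\dots$ be a sample from the mixture of Theorem 1.2 with $\mu=P_s$. For $n\ge2$, the laws of $(\beta,X_1,\dots,X_n)$ and $(\beta,\tilde X_1,\dots,\tilde X_n)$ differ in norm by at most $Ch^{1/2}\log n$.*

**PROOF.** Condition on the process up to time $s$. Let $f_n$ be a function on $\mathscr X^n$, possibly depending on $\beta$, with $|f_n|\le1$. Let $\mathcal L^\beta$ be (1.1) with constant parameter $\beta$. By (1.1) we can define successively $f_{n-1},\dots,f_0$, all bounded by 1, such that $G_k=\langle f_k,\mu^k\rangle$ satisfies
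$$\mathcal L^\beta G_k=\lambda_k(G_{k-1}-G_k).$$
Let $q_k(v)$ be the law at time $v$ of the death chain started at $n$, and put $\Gamma_v=\sum_kq_k(v)G_k$. Then $\partial_v\Gamma_v=\mathcal L^\beta\Gamma_v$. The martingale property gives
$$EG_n(P_t)-\Gamma_h(P_s)=\int_0^hE\,(\mathcal L-\mathcal L^\beta)\Gamma_{h-v}(P_{s+v})\,dv.\tag{2.2}$$
The same calculation for the constant parameter shows that $\Gamma_h(P_s)=Ef_n(\tilde X_1,\dots,\tilde X_n)$.

Now $|(\mathcal L-\mathcal L^\beta)G_k(\mu)|\le k\|\alpha(\mu)-\beta\|$, and $\sum_kkq_k(v)\le\min(n,1+2/v)$. Remove the conditioning and apply Corollary 2.2. The mean absolute value of (2.2) is at most
$$Ch^{1/2}\int_0^h\min(n,1+2/v)\,dv\le Ch^{1/2}\log n.\qquad\square$$

**PROOF OF THEOREM 2.3.** We may take $m$ large. Put $h=m^{-1/3}$ and consider five laws for $(\beta,X_1,\dots,X_{2m})$:

- $R^0$ is the true law.
- $R^1$ is the frozen law of Lemma 2.4.
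- $R^2$ agrees with $R^1$ through $X_m$ and then uses $p_i'=(N_i+\beta)/(i+\|\beta\|)$.
- $R^3$ agrees with $R^1$ through $X_m$ and then uses $u_i$.
- $R^4$ agrees with $R^0$ through $X_m$ and then uses $u_i$.

By Lemma 2.4,
$$\|R^0-R^1\|+\|R^3-R^4\|\le Ch^{1/2}\log m.\tag{2.3}$$

To compare $R^1$ with $R^2$, condition on $\beta$, on $\xi=\sum_{l\le r}\delta_{z_l}$ and on $X_1,\dots,X_m$. By Theorem 1.1, $R^1$ then uses $p_i=(N_i+\beta+\xi)/(i+\|\beta\|+r)$. This is a mixture of $p_i'$ and $\xi/r$, with weight $r/(i+\|\beta\|+r)$ on the latter. So for $i\ge m$,
$$\chi^2(p_i\mid p_i')\le Z/m,\qquad Z=\sum_{x:\,\xi\{x\}>0}\frac{\xi\{x\}^2}{N_m\{x\}}\in[0,\infty].$$
The relative entropy over $m$ steps is therefore at most $Z$. By Pinsker's inequality the conditional laws differ by at most $2\min(1,Z)^{1/2}$.

Write the Dirichlet process with parameter $\beta+\xi$ as $W_0P^*+\sum_lW_l\delta_{z_l}$, where the weights are Dirichlet $(\|\beta\|,1,\dots,1)$. Let $n_l$ count the draws, among the first $m$, that come from the $l$th term. The Cauchy–Schwarz inequality gives $Z\le\sum_l1/n_l$, so $\min(1,Z)\le\sum_l2/(1+n_l)$.

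Each $W_l$, $l\ge1$, is stochastically larger than a Beta$(1,r+a)$ variable, whose density is at most $r+a$. A uniform $W_l$ would make $n_l$ uniform on $\{0,\dots,m\}$. Hence $E\{\min(1,Z)\mid\beta,\xi\}\le C(r+a)^2(\log m)/m$. Since $Er\le1+2/h$,
$$\|R^1-R^2\|\le Ch^{-1}\{(\log m)/m\}^{1/2}.\tag{2.4}$$

Next, $\|p_i'-u_i\|\le2\|\alpha_i-\beta\|/i$. Under $R^0$, Corollary 2.2 gives $E\|\alpha_i-\beta\|\le C(m^{-1/2}+h^{1/2})$ for $i\ge m$. Summing the one-step errors under $R^2$ over $m\le i<2m$, we get
$$\|R^2-R^3\|\le C(m^{-1/2}+h^{1/2}+\|R^0-R^2\|).\tag{2.5}$$

The laws $Q^{(2m)}$ and $Q^{(m)}$ use the same rule after time $2m$. Thus (2.3)–(2.5) give
$$\|Q^{(2m)}-Q^{(m)}\|\le\|R^0-R^4\|\le Cm^{-1/6}\log m.$$
Sum this over $m,2m,4m,\dots$. Since $Q^{(2^jm)}$ agrees with $Q$ on the first $2^jm$ coordinates, the theorem follows. □

**COROLLARY 2.5.** *An event that has probability one under every $Q^{(m)}$ has probability one under $Q$.*

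For $\alpha(\mu)=\theta\mu B$, with $B$ a Markov matrix, Stephens and Donnelly (2000) proposed the approximate predictive distribution
$$\sum_{j\ge0}\frac n{n+\theta}\Big(\frac\theta{n+\theta}\Big)^j\frac{N_n}{n}B^j.$$
Products of rules of this kind are widely used as likelihoods (Li and Stephens (2003)). The displayed rule differs from $u_n$ by $O(n^{-2})$, so Theorem 2.3 holds for it as well.

The closest large-sample results known to us assume finitely many types, all with positive limiting frequency. Favero and Hult (2022) prove that the predictive probabilities converge to those frequencies. Favero and Koskela (2024) prove that the normalized weights of truncated importance samplers tend to one. In that regime no new values occur.

An exact urn for pure mutation, in which balls change type, is due to Ethier and Griffiths (1987); see also Donnelly and Kurtz (1996). It gives the composition of a sample of each size, rather than the law of later observations given earlier ones. The notion of merging in Theorem 2.3 is that of Blackwell and Dubins (1962). Freezing coefficients is a standard device, used for Wright–Fisher operators in finite dimensions by Epstein and Mazzeo (2013).

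## 3. A strong law for the distinct observations and an estimator of the overall rate

Put $\Lambda(n)=\sum_{1\le i<n}\|\gamma_i\|/i$, and let $\alpha^c(P)$ be the nonatomic part of $\alpha(P)$.

**THEOREM 3.1.** *Almost surely, $D(\infty)=\infty$ if and only if $\Lambda(\infty)=\infty$, and in that case $D(n)/\Lambda(n)\to1$. For each bounded measurable $f$,*
$$\frac1{\log n}\sum_{j\le D(n)}f(Y_j)\to\int f\,d\alpha^c(P)\quad\text{a.s.}\tag{3.1}$$

**PROOF.** Take $0\le f\le1$. Under $Q^{(m)}$, for $i\ge m$, the variable $f(X_{i+1})1\{X_{i+1}\notin S_i\}$ has conditional mean $\langle f,\gamma_i\rangle/i+O(i^{-2})$. Apply the conditional Borel–Cantelli lemma (Dubins and Freedman (1965)). The sums $\sum_{j\le D(n)}f(Y_j)$ and $\sum_{i<n}\langle f,\gamma_i\rangle/i$ are either both bounded, or both unbounded with ratio tending to one.

By the same lemma, every $x$ with $\sum_i\alpha_i\{x\}/i=\infty$ is eventually observed. Here only the atoms of the $\alpha_k$ need be considered, and these are countably many and known at time $k$. Both statements pass to $Q$ by Corollary 2.5. The choice $f=1$ gives the first assertion.

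Since $P$ is discrete, $\|N_i/i-P\|\to0$ a.s., and so $\|\alpha_i-\alpha(P)\|\to0$. Consequently
$$\text{every atom of }\alpha(P)\text{ belongs to the countable set }S_\infty.\tag{3.2}$$
Hence $\|\gamma_i-\alpha^c(P)\|\to0$, which proves (3.1). □

For constant nonatomic $\alpha$ this recovers Theorem 2.3 of Korwar and Hollander and, for bounded functions, their strong law for the distinct values. The next lemma will show that repeated values carry only a finite amount of information.

**LEMMA 3.2.** *For any parameter $\kappa$, not necessarily equal to $\alpha$,*
$$\sum_i\sum_{x\in S_i}\frac{\kappa(N_i/i)\{x\}^2}{i\,N_i\{x\}}<\infty\quad Q\text{-a.s.}$$

**PROOF.** The series $\sum_i\|\kappa(N_i/i)-\kappa(P)\|^2/i$ has finite mean by Corollary 2.2. So we may replace $\kappa(N_i/i)$ by $\kappa(P)$. For an atom $x$ of $P$ with mass $p$,
$$E\Big(\sum_i\frac{1\{x\in S_i\}}{iN_i\{x\}}\,\Big|\,P\Big)=\sum_{j\ge1}\frac1{j^2}\sum_{i\ge j}\binom{i-1}{j-1}p^j(1-p)^{i-j}=\frac{\pi^2}6.$$
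Finally, $\sum_x\kappa(P)\{x\}^2$ is bounded. □

Now let $\kappa$ be a known parameter. For each $\theta>0$ let $Q_\theta$ be the law of a sample from a Fleming–Viot random measure of age $t$ with parameter $\theta\kappa$. Define
$$\hat\theta_n=\frac{D(n)}{\Lambda_\kappa(n)},\qquad \Lambda_\kappa(n)=\sum_{1\le i<n}\frac{\kappa(N_i/i)(S_i^c)}i,$$
with an arbitrary value for $\hat\theta_n$ when $\Lambda_\kappa(n)=0$. The estimator uses neither the age nor the initial law. Put $L_n(\theta')=dQ_{\theta',n}/dQ_{\theta,n}$. For lower bounds we need the following condition.

**(C)** *For each $m$, the map $\theta\mapsto Q_{\theta,m}$ is continuous in norm.*

It holds for Dirichlet processes. It also holds when $\kappa$ is polynomial and the law of $P_0$ is fixed, since then only the weights in (1.4) depend on $\theta$, and they do so continuously.

**THEOREM 3.3.** (i) *$\hat\theta_n\to\theta$ $Q_\theta$-a.s. on $\{D(\infty)=\infty\}$.*

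(ii) *Under* (C), *a consistent estimator of $\theta$ exists if and only if $Q_\theta\{D(\infty)=\infty\}=1$ for every $\theta$.*

(iii) *Suppose $D(n)/c_n\to V$ in $Q_\theta$-probability, where $c_n\to\infty$ are constants and $0<V<\infty$ a.s. Put $Z_n=D(n)^{1/2}(\hat\theta_n/\theta-1)$. Then $(Z_n,V)$ converges in law to $(Z,V)$, with $Z$ standard normal and independent of $V$. If* (C) *also holds, then for each real $z$,*
$$\log L_n\big(\theta(1+zc_n^{-1/2})\big)=zV^{1/2}Z_n-\tfrac12z^2V+o_P(1).\tag{3.3}$$

Equation (3.3) is local asymptotic mixed normality, centered at $\hat\theta_n$. Thus $\hat\theta_n$ attains the bound in the convolution theorem of Jeganathan (1982). The proof uses the following approximation, which is uniform in the sample size.

**LEMMA 3.4.** *Put $L_n^*(\theta')=(\theta'/\theta)^{D(n)}\exp\{-(\theta'-\theta)\Lambda_\kappa(n)\}$. Under* (C), *for every $\varepsilon>0$,*
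$$\sup_nQ_\theta\{|L_n(\theta')-L_n^*(\theta')|>\varepsilon\}\to0\quad\text{as }\theta'\to\theta.$$

**PROOF.** Write $\alpha=\theta\kappa$ and $\theta'=\theta(1+\eta)$, with $|\eta|\le\frac12$. The ratio of the two urn rules at $X_{i+1}$ is $\rho_i=(1+\eta k_i)/(1+\eta b_i)$, where $b_i=\|\alpha_i\|/(i+\|\alpha_i\|)$. Here $k_i=1$ if $X_{i+1}$ is new, and $k_i=\alpha_i\{x\}/(N_i\{x\}+\alpha_i\{x\})$ if $X_{i+1}=x\in S_i$.

Let $w_i=k_i1\{X_{i+1}\in S_i\}$, and let $\bar w_i$ be its mean under $u_i$. Then $b_i=\bar w_i+\|\gamma_i\|/i+O(i^{-2})$. The second moment of $w_i$ under $u_i$ is at most $\sum_{x\in S_i}\alpha_i\{x\}^2/(iN_i\{x\})$. Under each $Q^{(m)}$, summability of these bounds implies a.s. that $\sum(w_i-\bar w_i)$ and $\sum w_i^2$ converge. By Corollary 2.5 and Lemma 3.2, both series converge $Q_\theta$-a.s. Hence, for fixed $m$,
$$\tilde L_n:=\prod_{m\le i<n}\rho_i=L_n^*(\theta')\,e^{O(\eta)},\tag{3.4}$$
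with an a.s. finite constant that does not depend on $n\ge m$ or $\eta$.

Let $R$ be the law of the first $n$ terms under $Q_\theta^{(m)}$. By Theorem 2.3, both $\|Q_{\theta,n}-R\|$ and $\|Q_{\theta',n}-\tilde L_nR\|$ are at most $\delta=\varepsilon_m+\|Q_{\theta,m}-Q_{\theta',m}\|$, with $\varepsilon_m$ uniform in $\eta$. It follows that for every $K$,
$$E_\theta(|L_n-\tilde L_n|;\ \tilde L_n\le K)\le(1+K)\delta,\qquad Q_\theta\{\tilde L_n>K\}\le K^{-1}+\delta.$$
Choose $K$ large, then $m$ large, then $\eta$ small, and use (3.4). For $n<m$, both $L_n$ and $L_n^*$ tend to one in probability. □

**PROOF OF THEOREM 3.3.** Part (i), and sufficiency in (ii), follow from Theorem 3.1.

Suppose $Q_\theta\{D(\infty)<\infty\}>0$. On this event $\Lambda_\kappa(\infty)<\infty$, so $L_n^*(\theta')\to1$ uniformly in $n$. By Lemma 3.4, some $\theta'\ne\theta$ has $\inf_nE_\theta\min\{1,L_n(\theta')\}>0$. This infimum is a lower bound for the sum of the two error probabilities of any test of $\theta$ against $\theta'$. That proves (ii).

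For (iii) put $M_n=D(n)-\Lambda(n)$, where $\Lambda=\theta\Lambda_\kappa$, and fix $m$. Under $Q^{(m)}$ the variables $\Delta_j=1\{X_{j+1}\notin S_j\}-u_j(S_j^c)$, $j\ge m$, are bounded martingale differences. Their sum over $j<n$ is $M_n+O(1)$, and their conditional variances sum to $\Lambda(n)+O(1)$. For real $y$ let
$$\mathcal E_n=\prod_j\frac{\exp(iy\Delta_jc_n^{-1/2})}{E^{(m)}\{\exp(iy\Delta_jc_n^{-1/2})\mid X_1,\dots,X_j\}},$$
the product being over those $m\le j<n$ with $\Lambda(j+1)\le Kc_n$. For large $n$ these variables are uniformly bounded, and $E^{(m)}(\mathcal E_n\mid X_1,\dots,X_k)\to1$ for each $k$. So $E^{(m)}(W'\mathcal E_n)\to E^{(m)}W'$ for every integrable $W'$.

Let $W=dQ_\theta/dQ^{(m)}$, whose mean is at least $1-\varepsilon_m$. On $\{W>0,V<K\}$ we have $\mathcal E_n-\exp(iyM_nc_n^{-1/2}+y^2V/2)\to0$ in measure. Take $W'=W\varphi(V)e^{-y^2V/2}1\{V<K\}$ with $\varphi$ bounded, and afterwards let $K,m\to\infty$. We obtain
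$$E_\theta\,\varphi(V)\exp(iyM_nc_n^{-1/2})\to E_\theta\,\varphi(V)e^{-y^2V/2}.$$
Since $Z_n=M_nD(n)^{1/2}/\Lambda(n)$, the limit law follows. Expanding $\log L_n^*$ and applying Lemma 3.4 gives (3.3). □

## 4. A criterion for absolute continuity and singularity

Let $P,P'$ be Fleming–Viot random measures with parameters $\alpha,\alpha'$ and laws $\Pi,\Pi'$. Their ages and initial laws may differ. Along a sample from $P$, form both $\gamma_i$ and $\gamma_i'$ as in (1.2), and put
$$\mathcal H=\sum_{i\ge1}\frac{H^2(\gamma_i,\gamma_i')}i.$$

**THEOREM 4.1.** (i) *If $\Pi\ll\Pi'$, then $\mathcal H<\infty$ $Q$-a.s. If $\mathcal H=\infty$ $Q$-a.s., then $\Pi\perp\Pi'$.*

(ii) *If $\alpha'$ is polynomial and $Q_n\ll Q_n'$ for every $n$, then both converses hold.*

Thus, for polynomial $\alpha'$, we have $\Pi\ll\Pi'$ exactly when all finite samples are absolutely continuous and $\mathcal H<\infty$ a.s. For distinct constant nonatomic parameters, $\mathcal H$ is a multiple of the harmonic series. This is the singularity found by Korwar and Hollander.

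Theorem 2.3 alone does not give (ii), because it allows the urn to charge null sets of the true law. We shall exclude this, after showing that the urn has a limit.

**LEMMA 4.2.** *Suppose a sequence has predictive distributions $r_j$ with $\|r_j-N_j/j\|\le c/j$ for $j\ge M$. Then for $M\le\ell\le k$,*
$$E(\|N_k/k-N_\ell/\ell\|\mid X_1,\dots,X_M)\le C_c\{(D(M)+\log\ell)/\ell\}^{1/2}.$$

**PROOF.** The norm is at most twice the $\ell^1$ norm of the restriction to $S_\ell$. The $j$th increment of $N_j/j$ is
$$\frac{\delta_{X_{j+1}}-r_j}{j+1}+\frac{r_j-N_j/j}{j+1}.$$
Summed over $j\ge\ell$, the second terms have norm at most $c/\ell$. The first terms form a martingale in $\mathbb R^{S_\ell}$ with mean squared Euclidean norm at most $1/\ell$. Given $X_1,\dots,X_\ell$, its mean $\ell^1$ norm is thus at most $(D(\ell)/\ell)^{1/2}$. Finally, the conditional mean of $D(\ell)$ is at most $D(M)+c(1+\log\ell)$. □

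Hence $P^\infty=\lim_jN_{2^j}/2^j$ exists in norm $Q^{(m)}$-a.s. Under $Q$ it equals $P$. Let $\Pi^{(m)}$ be its law under $Q^{(m)}$, so that $\|\Pi^{(m)}-\Pi\|\le\varepsilon_m$.

**THEOREM 4.3.** *If $\alpha$ is polynomial, then $\Pi^{(m)}\ll\Pi$ for every $m$. Consequently $\Pi$ is equivalent to $\sum_m2^{-m}\Pi^{(m)}$.*

**PROOF.** Constants may now depend also on $b$ and $d$ in (1.3).

*Step 1: reduction.* We first note that $Q_n\otimes u_n\ll Q_{n+1}$. Take a sequence $g$ in (1.4) for $n$ lines. It can be preceded by a merger of line $n+1$ with any line $i\le n$. It can also be preceded by an ending of line $n+1$, followed by mergers of its parents with any lines $i_1,\dots,i_d\le n$. These choices produce every term of $Q^g\otimes u_n$. By induction, the law of $X_1,\dots,X_M$ under $Q^{(m)}$ is absolutely continuous with respect to $Q_M$.

Let $\Pi(A)=0$. Let $\phi_n(x)$ be the probability that the urn started from $x\in\mathscr X^n$ has $P^\infty\in A$. It depends on $x$ only through $N_n$, and Theorem 2.3 gives
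$$\int\phi_n\,dQ_n\to0.\tag{4.1}$$
Under $Q^{(m)}$ we have $\phi_M\to1\{P^\infty\in A\}$ and $D(M)=O(\log M)$ a.s. It therefore suffices to find $c>0$ such that, for all large $M$,
$$\phi_M(x)\le1-c\quad\text{for }Q_M\text{-a.e. }x\text{ with at most }M^{1/3}\text{ distinct entries.}\tag{4.2}$$

*Step 2: a lower bound for $Q_n$.* Run the ancestral graph from $n>M$ lines. Call the starting lines *primary*, as well as the result of any merger that involves a primary line. Call the other lines *secondary*. The number of primary lines is the *level*. It is a death chain with rates $k(k-1+b)/2$. Let $\tau$ be the time at which it reaches $M$. Let $G$ be the event that $\tau\le t/2$ and no secondary line is present at time $\tau$.

On $G$, assign $x_1,\dots,x_M$ to the remaining lines in uniformly random order and pass the types down. Let $K_n(x,\cdot)$ be the resulting subprobability law of $N_n$. In (1.4) for $M$ lines, replace $\pi_s(g)$ by its minimum over $t/2\le s\le t$. This gives a measure $Q_M^*$ equivalent to $Q_M$. The strong Markov property and exchangeability yield
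$$\int\phi_n\,dQ_n\ge\int K_n(x,\phi_n)\,Q_M^*(dx).$$
By (4.1) and Fatou's lemma, $\liminf_nK_n(x,\phi_n)=0$ for $Q_M$-a.e. $x$.

Let $U_n(x,\cdot)$ be the law of $N_n$ under the urn started from $x$. Then $\phi_M(x)=U_n(x,\phi_n)$. So (4.2) will follow if we show, for $x$ as in (4.2) and all large $n$, that
$$\|K_n(x,\cdot)\wedge U_n(x,\cdot)\|\ge c.\tag{4.3}$$

*Step 3: the graph is nearly an urn with delay.* Let $I_k$ indicate that the passage from level $k+1$ to level $k$ is an ending. The $I_k$ are independent with means $b/(k+b)$, and they are independent of the holding times. Fix an integer $J\ge2$, and condition on
$$G_0=\{I_k=0\text{ for }M\le k<JM\},$$
an event of probability at least $(eJ)^{-b}$.

Ignore for the moment endings of secondary lines and mergers between them. A parent line born at level $k$ then joins a uniformly chosen primary line, at a rate equal to the current level. Let $\ell$ be the level at which it does so, with $\ell=0$ if this has not happened by time $\tau$. These levels can be generated for every $k$ from the holding times and independent clocks. They are then independent of the $I_k$ and of the choices of lines. For $M\le j\le k$,
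$$\Pr\{\ell\le j\}=\prod_{i=j+1}^k\frac{i-1+b}{i+1+b}\le C(j/k)^2.\tag{4.4}$$
The mean time this parent spends unattached at any one level $j>M$ is therefore at most $C/k^2$. We bound the probabilities of three failures.

(a) Some parent is still unattached at time $\tau$. This has probability at most $C\sum_{k\ge JM}k^{-1}(M/k)^2\le C/J^2$.

(b) An ignored event occurs before $\tau$. A parent born at level $k$ is unattached for a mean time at most $C/k$. It coexists with a parent born at level $k'<k$ for a mean time at most $Ck'/k^2$. The probability is thus at most
$$C\sum_{k\ge JM}\Big(\frac1{k^2}+\sum_{k'<k}\frac1{kk'}\cdot\frac{k'}{k^2}\Big)\le\frac CM.$$

(c) $\tau>t/2$. Since $E\tau\le2/M$, this has probability at most $C/M$.

Without these failures $G$ occurs, and the graph can be read forward from level $M$ as follows. If $I_k=0$, a uniformly chosen line is duplicated. This is the usual reversal of uniform mergers (cf. Hoppe (1987)), seen by relabeling the lines at each level by independent uniform permutations. If $I_k=1$, a type is added from $\bar B(y_1,\dots,y_d;\cdot)$. Each $y_e$ is drawn independently from $N_\ell/\ell$, where $\ell$ is the level at which that parent attaches.

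*Step 4: removing the delay.* The urn with parameter $\bar\alpha$ has the same description, except that each $y_e$ is drawn from $N_k/k$. Give the two schemes the same $I_k$ and the same duplications, and couple their draws of the $y_e$ maximally. The $\bar\alpha$-urn is independent of the attachment levels, and given $G_0$ it satisfies Lemma 4.2. As $D(M)\le M^{1/3}$, the bound in that lemma is at most $C\ell^{-1/3}$. By (4.4), the probability that a draw with $\ell>M$ separates the two schemes is at most
$$C\sum_{k\ge JM}k^{-1}E(\ell^{-1/3};\ \ell>M)\le C\sum_{k\ge JM}k^{-4/3}\le CM^{-1/3}.$$

Choose $J$ so that (a) has probability at most $1/4$. For large $M$, the coupling then succeeds with unconditional probability at least $\frac12(eJ)^{-b}$. The rules (1.2) for $\alpha$ and $\bar\alpha$ differ by $O(k^{-2})$ at step $k$, so their urns differ by $O(1/M)$. This proves (4.3) with $c=\frac14(eJ)^{-b}$.

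The last assertion of the theorem follows because $\|\Pi^{(m)}-\Pi\|\to0$. □

**PROOF OF THEOREM 4.1.** The Hellinger distance between $u_i$ and $(N_i+\alpha_i)/i$ is $O(1/i)$, and likewise for $u_i'$. Also
$$0\le H^2\Big(\frac{N_i+\alpha_i}i,\frac{N_i+\alpha_i'}i\Big)-\frac{H^2(\gamma_i,\gamma_i')}i\le\sum_{x\in S_i}\frac{\alpha_i\{x\}^2+\alpha_i'\{x\}^2}{iN_i\{x\}}.$$
By Lemma 3.2, the series $\mathcal H$ and $\sum H^2(u_i,u_i')$ converge together, $Q$-a.s.

Put $\rho_i=(du_i'/du_i)(X_{i+1})$. Let $E_m$ be the event that $\prod_{i\ge m}\rho_i$ converges to a positive limit. These events increase to an event $E$. Theorem 1.3 under each $Q^{(m)}$, together with Corollary 2.5, shows that $E=\{\mathcal H<\infty\}$ $Q$-a.s.

On $E^c$ the law $Q^{(m)}$ is singular to $Q'^{(m)}$. By Theorem 2.3, the common part of $Q(\cdot\cap E^c)$ and $Q'$ has mass at most $\varepsilon_m+\varepsilon_m'$ for every $m$. So these two measures are singular. This proves (i), since $Q$ and $Q'$ are images of $\Pi$ and $\Pi'$ under the same kernel.

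Now assume the hypotheses of (ii), and let $\Pi'(A)=0$. By Theorem 4.3, $Q'^{(m)}\{P^\infty\in A\}=0$. Since $Q_m\ll Q_m'$, Theorem 1.3 gives $Q^{(m)}(\cdot\cap E_m)\ll Q'^{(m)}$. Hence $Q(\{P\in A\}\cap E_m)\le\varepsilon_m$. Letting $m\to\infty$,
$$Q\{P\in A,\ \mathcal H<\infty\}=0\quad\text{whenever }\Pi'(A)=0.$$
Both converses follow. □

**COROLLARY 4.4.** *Let $\mathscr X$ be countable and $\alpha$ polynomial, with $\alpha(\mu)\ge\mu B_0$ for an irreducible nonnegative matrix $B_0$. Then the laws of $P_t$, for all $t>0$ and all initial laws, are mutually equivalent. In particular, each is equivalent to any stationary law.*

**PROOF.** With positive probability the urn produces any prescribed values at least any prescribed numbers of times. By Step 1 above and exchangeability, $Q_n$ charges every point of $\mathscr X^n$. Apply Theorem 4.1 with $\mathcal H=0$. □

For finitely many types, the existence of a smooth stationary density goes back to Shiga (1981). Corollary 4.4 needs no reference measure. Note also that selection contributes nothing to $\gamma_i$, and so nothing to $\mathcal H$. This agrees with the known Girsanov formula for bounded selection (see Ethier and Kurtz (1993)).

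## 5. Estimation of the rate of stepwise mutation

Let $\mathscr X=\mathbb Z$ and $\kappa(\mu)\{x\}=\frac12(\mu\{x-1\}+\mu\{x+1\})$. This is the Ohta–Kimura model. Let $\log^*n$ be the number of logarithms needed to bring $n$ to at most 1. The extremely slow growth of the number of alleles in this model was discovered by Kesten (1980). We derive it in the almost sure form that we need; the conclusions about $\theta$ are the point of the theorem.

**THEOREM 5.1.** *For every $\theta>0$, every age and every initial law, $D(n)=2\log^*n+O(1)$ and $\hat\theta_n\to\theta$ a.s., and*
$$(2\log^*n)^{1/2}(\hat\theta_n/\theta-1)\to N(0,1)\quad\text{in law}.$$
*If the age and the initial law do not depend on $\theta$, then (3.3) holds with $c_n=2\log^*n$ and $V=1$. Two such random measures have equivalent laws if their values of $\theta$ agree, and singular laws otherwise.*

**PROOF.** By Theorem 3.3 and Corollary 4.4, only the formula for $D(n)$ needs proof. By (3.2), every integer $k$ is observed, first at time $T_k$, say. By Corollary 2.5, $X_{i+1}$ is eventually within distance one of $S_i$. Hence $T_k<T_{k+1}$ for large $k$, and for such $k$,
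$$A_k:=\sum_{i<T_{k+1}}u_i\{k+1\}=\frac\theta2\sum_{T_k\le i<T_{k+1}}\frac{N_i\{k\}}{i(i+\theta)}.\tag{5.1}$$

Under $Q^{(m)}$, condition on the first $m$ terms and take $k>1+\max S_m$. Then $A_k$ is the total conditional probability accumulated by an event that occurs at most once. So $EA_k\le1$ and $\Pr\{T_{k+1}<\infty,\ A_k\le\delta\}\le\delta$. By the Borel–Cantelli lemma and Corollary 2.5, $k^{-2}\le A_k\le k^2$ for all large $k$, $Q$-a.s. Theorem 3.1 gives $D(n)=O(\log n)$, so $k=O(\log T_k)$. Thus $A_k=T_k^{o(1)}$.

Now condition on $P$. Put $p=P\{k\}$, and let $\tau_j$ be the time of the $j$th occurrence of $k$. The sequences $N_i\{k\}/i$ and $\tau_j/j$ are reverse martingales with means $p$ and $1/p$. Also $\sup_{i\ge T_k}i/N_i\{k\}\le2\sup_j\tau_j/j$. By the maximal inequality,
$$p^{1+\varepsilon}\le N_i\{k\}/i\le p^{1-\varepsilon}\quad\text{for all }i\ge T_k,$$
except with probability at most $3p^\varepsilon$. These probabilities are summable over $k$ by Corollary 2.2. Comparing with the case $i=T_k$, we find that $N_i\{k\}/i=T_k^{-1+o(1)}$ a.s., uniformly in $i\ge T_k$.

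Substitution in (5.1) gives $\log T_{k+1}=T_k^{1+o(1)}$. So, for large $k$,
$$T_{k+1}^{1/4}\ge\exp(T_k^{1/4}),\qquad T_{k+1}^3\le\exp(T_k^3).$$
Hence $\log^*T_k=k+O(1)$. By symmetry $\log^*T_{-k}=k+O(1)$, and the formula for $D(n)$ follows. □

The leading term of $D(n)$ does not involve $\theta$. In this model the rate is learned from the waiting times between new values, which enter through $\Lambda_\kappa(n)$.
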